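\documentclass[final]{siamltex}
\usepackage{amsmath,amssymb}

\def\mR{{\mathbb R}}
\def\mZ{{\mathbb Z}}
\def\bE{{\mathbf E}}
\def\bD{{\mathbf D}}
\def\cN{{\mathcal N}}
\def\cQ{{\mathcal Q}}
\def\cR{{\mathcal R}}
\def\cE{{\mathcal E}}
\def\rT{{\rm T}}
\def\rd{{\rm d}}
\def\Tr{{\rm Tr\,}}
\def\eps{\varepsilon}

\title{Robustness against several relative entropy uncertainties in linear stochastic systems: the exact limits of nonlinear output feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a discrete-time linear plant whose output feedback controller has to meet several robustness specifications at once. Each specification has its own Gaussian nominal noise model and quadratic loss, and bounds the long-run expected loss in terms of the relative entropy supply of the actual noise. We give a necessary and sufficient condition for a finite or countable family of specifications to be met by one causal, possibly nonlinear, controller. We assume the usual regularity (minimum phase) conditions of LQG control, and that one linear controller strictly satisfies the $H_\infty$ bounds associated with the family. The condition is expressed through convex log-determinant problems. It shows that nonlinear feedback gains over linear feedback by distinguishing the worst-case noises through the measurements. For a regular plant with a single nominal model and loss, we deduce that one controller has at least half of the best possible robustness index at every loss level, and that one controller is exactly minimax optimal at all sufficiently small uncertainty levels. Examples show that exact optimality at all levels can be impossible, and that linear controllers, even time-varying ones, guarantee no plant-independent fraction of the best index.
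\end{abstract}

\section{Introduction}

Vladimirov and Petersen \cite{VP} measure the robustness of a stochastic system by the smallest relative entropy supply rate with which a hypothetical noise player can bring about a given performance loss. This robustness index is a function of the loss level. It also depends on the nominal noise model and on the choice of the loss. Their motivation is that a controller is designed for one description of uncertainty and may perform poorly under another. They analyse a given closed loop. The present paper treats the corresponding design question: which combinations of such robustness properties can one controller have?

For a single specification the answer is classical. Minimax control under a relative entropy constraint reduces to risk-sensitive control \cite{PJD,UP}. The optimal controller is linear \cite{Jacobson,Whittle} and minimizes an entropy integral under an $H_\infty$ bound \cite{GD}. Linear controllers are also optimal in $H_\infty$ control \cite{KP} and in a wide class of distributionally robust problems \cite{TIKK}, although this can fail for regret criteria \cite{DRR}. For several specifications, the usual approach is to restrict attention to linear controllers and look for a compromise, as in \cite{BH,SGC}. This leaves open how much of the conflict between specifications is due to the restriction.

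Online learning suggests that a large part of it may be. Nonlinear controllers can compete with the best linear controller chosen in hindsight \cite{FS} and can satisfy two performance criteria together \cite{GASH}. These results assume that the disturbances are bounded and can be recovered from the measurements. In our setting the noise player can concentrate the supply in short bursts of unbounded size, and can spend it on components of the noise which the controller never sees. The controller then knows neither the supply nor its own loss.

Our main result, Theorem~\ref{th:main}, describes the attainable specifications exactly. Its hypotheses are the regularity conditions of Definition~\ref{def:desc} and the common $H_\infty$ bound (\ref{common}). Bounds $\phi_i$ on the risk-sensitive costs can be met by one controller if and only if
$$
    \sum_i\mu_i\phi_i\ge\Phi(\mu)
$$
for all finitely supported probability vectors $\mu$, where $\Phi(\mu)$ is the value of a convex problem over linear filters. At a filter which satisfies all the $H_\infty$ bounds, the objective of this problem is the $\mu$-average of the costs \emph{minus} the Chernoff exponent of the worst-case measurement processes. In particular, a linear controller which strictly satisfies the $H_\infty$ bounds of finitely many specifications, and is optimal for none of them, can be improved in all of them at once if its worst-case measurement spectra are pairwise different.

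We then specialize to one nominal model and one loss, where (\ref{common}) need not be assumed. We determine which strict bounds on the worst-case loss can be met at finitely many positive uncertainty levels. We show that one controller performs at every level $a$ at least as well as the best controller for the level $2a$ does at $2a$. We also show that there is no conflict at all below a positive, plant-dependent level. At higher levels a conflict can remain for every controller. All statements concern long-run averages. We give no convergence rates and do not claim that the factor two is the best possible.

Several tools are borrowed. The form of the criterion and of the controller comes from Blackwell's approachability theorem \cite{Blackwell}, implemented by exponential weights \cite{CL}. Approachability was applied to large deviations of controlled independent trials in \cite{Shimkin} and extended to finite games with partial monitoring in \cite{Perchet}. We also use Toeplitz asymptotics \cite{Gray}, averaging of time-varying controllers over shifts \cite{SD}, and localization by a quadratic partition of unity \cite{CFKS}.

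The plan is the following. Section~\ref{sec:model} specifies the systems. Section~\ref{sec:elim} integrates out the unobserved noise and defines $\Phi$. Section~\ref{sec:lower} proves a lower bound for all controllers. Section~\ref{sec:blocks} constructs strategies on time blocks, and Section~\ref{sec:main} combines them to prove the main theorem. Sections~\ref{sec:levels} and \ref{sec:one} deal with the robustness index, and Section~\ref{sec:examples} contains two examples.

\section{Linear systems with several descriptions of noise uncertainty}
\label{sec:model}

A \emph{filter} is a causal, stable, time-invariant linear operator with a real rational transfer matrix. We identify a filter $F$ with its frequency response $F(\omega)$ and write $\|F\|_\infty:=\max_\omega\|F(\omega)\|$. The symbol $\oint$ denotes the average over $\omega\in[-\pi,\pi]$. Signals start at time $0$, with zero initial conditions.

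\begin{definition}
\label{def:desc}
A description is a triple of filters $(F,H,N)$ such that $H$ has a left inverse and $N$ has a right inverse in the class of filters. It relates a noise $W$ and a control $U$ to a measurement $Y$ and a regulated output $\zeta$ by
\begin{equation}
\label{system}
    Y=NW,\qquad \zeta=FW+HU.
\end{equation}
A controller $K$ is a sequence of Borel maps $U_k=K_k(Y_0,\ldots,Y_k)$, $k\ge0$.
\end{definition}

We consider a finite or countable family of descriptions $(F_i,H_i,N_i)$ with a common control space and a common measurement space $\mR^p$. The same controller is used in all of them. The index $i$ is omitted when one description is discussed.

Such families arise from a plant with several noise models and outputs,
$$
    X_{k+1}=AX_k+BU'_k+B_iW_k,\qquad
    Y'_k=CX_k+D_iW_k,\qquad
    \zeta_k=C_iX_k+J_iU'_k.
$$
Suppose $(A,B)$ and $(A,B_i)$ are stabilizable, $(C,A)$ and $(C_i,A)$ are detectable, $D_iD_i^\rT\succ0$, $J_i^\rT J_i\succ0$, $B_iD_i^\rT=0$ and $C_i^\rT J_i=0$. Take a stable observer with state $\widehat X$ and a stabilizing gain $G$, and put $Y:=Y'-C\widehat X$ and $U:=U'-G\widehat X$. This is the Youla parameterization \cite{ZDG}. It leads to (\ref{system}) and gives a bijection between causal maps $Y'\mapsto U'$ and causal maps $Y\mapsto U$. The listed conditions imply that $N_i$ has full row rank and $H_i$ has full column rank on and outside the unit circle, including infinity, so that the required inverses exist. Colored nominal noises are included by augmenting the state.

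The nominal noise is a sequence of independent $\cN(0,I_m)$ vectors, and $\bE_*$ denotes the corresponding expectation. The actual noise has an arbitrary law, with expectation $\bE$. The \emph{supply} and the \emph{loss} up to time $t$ are
$$
    E_t:=\bD\big({\sf P}_{W_{0:t-1}}\,\|\,\cN(0,I_{mt})\big),
    \qquad
    L_t:=\frac12\sum_{k=0}^{t-1}|\zeta_k|^2,
$$
where $\bD$ is the relative entropy. The variational formula for the relative entropy \cite{DE} states that
\begin{equation}
\label{Gibbs}
    \sup(\bE L_t-E_t)=\ln\bE_*e^{L_t},
\end{equation}
with the supremum taken over the noise laws of finite supply. Define
$$
    \Lambda_i(K):=\limsup_{t\to\infty}\frac1t\ln\bE_*e^{L_{i,t}}.
$$
By (\ref{Gibbs}), the \emph{specification} $\Lambda_i(K)\le\phi_i$ is the dissipation inequality
$$
    \bE L_{i,t}\le E_t+\phi_it+o(t),
$$
required uniformly over all noise laws. A weight $\theta>0$ on the loss is introduced by multiplying $F_i$ and $H_i$ by $\sqrt\theta$. Since $H_i$ is left invertible, the specification also keeps the mean power of $U$, and hence of the plant state, bounded whenever the supply rate is bounded.

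In Sections~\ref{sec:elim}--\ref{sec:main} we assume that there is a filter $Q^\circ$ such that
\begin{equation}
\label{common}
    \|F_i+H_iQ^\circ N_i\|_\infty<1\quad\mbox{for every }i.
\end{equation}
For a finite family this holds whenever the weights on the losses are small enough. Replacing $U$ with $U-Q^\circ Y$, we take $Q^\circ=0$ in those sections, so that $\|F_i\|_\infty<1$.

\section{Elimination of the unobserved part of the noise}
\label{sec:elim}

We first record the facts about finite time horizons which will be needed. For any dimension $d$, let $e_\omega:{\mathbb C}^d\to{\mathbb C}^{dt}$ be the isometry
$$
    e_\omega x:=t^{-1/2}(e^{{\rm i}k\omega}x)_{0\le k<t}.
$$
A sequence of block matrices $A_t$ is said to have a continuous \emph{symbol} $a$ if
$$
    \sup_t\|A_t\|<\infty,
    \qquad
    \max_\omega\|A_te_\omega-e_\omega a(\omega)\|\to0 .
$$
The restriction to $[0,t)$ of a convolution with exponentially decaying coefficients has the frequency response as its symbol, the error being $O(t^{-1/2})$. This applies to filters and their adjoints.

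\begin{lemma}
\label{lem:symbol}
Symbols respect sums, products and uniformly bounded inverses. Every $A_t\succ0$ satisfies
\begin{equation}
\label{Fischer}
    \frac1t\ln\det A_t\le\oint\ln\det(e_\omega^*A_te_\omega).
\end{equation}
If $A_t\succcurlyeq cI$ for some $c>0$ and $A_t$ has the symbol $a$, then $t^{-1}\ln\det A_t\to\oint\ln\det a$.
\end{lemma}

\begin{proof}
The assertion on sums and products is immediate. If $A_t^{-1}$ is bounded, then $a$ is invertible, and $A_t^{-1}e_\omega-e_\omega a^{-1}=-A_t^{-1}(A_te_\omega-e_\omega a)a^{-1}$. The blocks $e_{\omega+2\pi l/t}$, $0\le l<t$, form a unitary matrix. The determinant of a positive definite matrix does not exceed the product of the determinants of its diagonal blocks. Applying this in that basis and averaging over $\omega$ gives (\ref{Fischer}). The last assertion follows from (\ref{Fischer}) for $A_t$ and for $A_t^{-1}$.
\end{proof}

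With a description we associate the quadratic form
\begin{equation}
\label{q}
    q(y,u):=\max\big\{|Fw+Hu|^2-|w|^2:\ Nw=y\big\}.
\end{equation}
Put $\Delta:=(I-F^*F)^{-1}$, $\Psi:=N\Delta N^*$ and $\Gamma:=H^*(I+F\Delta F^*)H$, and write $|x|_M^2:=x^*Mx$. Completion of the square gives
\begin{align}
\label{square}
    |Fw+Hu|^2-|w|^2&=|u|_\Gamma^2-|w-\Delta F^*Hu|^2_{\Delta^{-1}},\\
\label{qformula}
    q(y,u)&=|u|_\Gamma^2-|y-N\Delta F^*Hu|^2_{\Psi^{-1}}.
\end{align}
These formulas will be read in three ways.
\begin{enumerate}
\item With $F,H,N$ restricted to $[0,t)$, they define a form $q^t$ with a matrix $\Omega^t$.
\item With $F,H,N$ evaluated at $\omega$, they define a Hermitian form $q^\omega$ with a matrix $\Omega(\omega)$.
\item With $F,H,N$ acting on $\ell_2(\mZ)$, they define a form $q^\infty$. Its operator is the convolution with the Fourier coefficients $\Omega_k$ of $\Omega(\omega)$, which decay exponentially.
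\end{enumerate}
The inverses in Definition~\ref{def:desc} are causal, so they remain inverses after restriction to $[0,t)$. Thus $\Psi\succcurlyeq NN^*$ and $H^*H$ are uniformly positive definite in each reading. By Lemma~\ref{lem:symbol}, $\Omega^t$ has the symbol $\Omega$. Also, there is a constant $\kappa>0$ such that, in each reading,
\begin{equation}
\label{signs}
    q(0,u)\ge|Hu|^2\ge\kappa|u|^2,
    \qquad
    q(y,0)\le-2\kappa|y|^2.
\end{equation}
In particular, $q$ is strictly convex in $u$.

For a filter $Q$, define a Hermitian matrix $\Xi_Q(\omega)$, and a constant $\lambda$, by
\begin{equation}
\label{Xi}
    y^*\Xi_Q(\omega)y:=-q^\omega(y,Q(\omega)y),
    \qquad
    \lambda:=\frac12\oint(\ln\det\Delta-\ln\det\Psi).
\end{equation}
The matrix $\Xi_Q$ is concave in $Q$, and $\Xi_0=\Psi^{-1}$. On the horizon $[0,t)$, let $P_0$ be the nominal density of $Y$, and let
$$
    P(y,u):=P_0(y)\,\bE_*\big(e^{|FW+Hu|^2/2}\mid Y=y\big).
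$$
Any controller is a causal map $y\mapsto U(y)$ on this horizon, and
\begin{equation}
\label{intP}
    \bE_*e^{L_t}=\int_{\mR^{pt}}P(y,U(y))\,\rd y.
\end{equation}

\begin{lemma}
\label{lem:P}
We have
\begin{equation}
\label{P}
    P(y,u)=(2\pi)^{-pt/2}\exp\big(t\lambda+o(t)+q^t(y,u)/2\big),
\end{equation}
where the term $o(t)$ does not depend on $y$ and $u$. For a filter $Q$, the closed loop $T:=F+HQN$ satisfies $\|T\|_\infty<1$ if and only if $\Xi_Q(\omega)\succ0$ for all $\omega$. In this case,
\begin{equation}
\label{linear}
    \Xi_Q^{-1}=N(I-T^*T)^{-1}N^*,
    \quad
    \Lambda(Q)=-\frac12\oint\ln\det(I-T^*T)=\lambda-\frac12\oint\ln\det\Xi_Q.
\end{equation}
\end{lemma}

\begin{proof}
Fix $u$. By (\ref{square}), the nominal law multiplied by $e^{|Fw+Hu|^2/2}$ is equal to $(\det\Delta)^{1/2}e^{|u|_\Gamma^2/2}$ times $\cN(\Delta F^*Hu,\Delta)$. The image of this measure under $N$ has the density $P(\cdot,u)$. Hence $P=(\det\Delta)^{1/2}\det(2\pi\Psi)^{-1/2}e^{q^t/2}$, and Lemma~\ref{lem:symbol} gives (\ref{P}).

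By (\ref{q}), $y^*\Xi_Qy$ is the minimum of $w^*(I-T^*T)w$ subject to $Nw=y$. Since $T=F$ on the kernel of $N$, this proves the equivalence and the formula for $\Xi_Q^{-1}$. The same formula holds on $[0,t)$. The two expressions for $\Lambda(Q)$ follow from Lemma~\ref{lem:symbol} by Gaussian integration over $w$ and, in (\ref{intP}), over $y$.
\end{proof}

\begin{definition}
\label{def:Phi}
For a finitely supported probability vector $\mu=(\mu_i)$, let $\Xi_{\mu,Q}:=\sum_i\mu_i\Xi_{i,Q}$ and
\begin{equation}
\label{Phi}
    \Phi(\mu):=\inf_Q\Big(\sum_i\mu_i\lambda_i-\frac12\oint\ln\det\Xi_{\mu,Q}\Big),
\end{equation}
where the infimum is over the filters $Q$ with $\Xi_{\mu,Q}(\omega)\succ0$ for all $\omega$.
\end{definition}

This is a convex problem in $Q$, and $Q=0$ is feasible. For a finite family, $\Phi$ is upper semicontinuous, because a feasible filter remains feasible for nearby $\mu$.

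The objective has a statistical meaning when every $\Xi_{i,Q}$ is positive definite. The worst-case noise for the $i$th closed loop $T_i$ has the spectral density $(I-T_i^*T_i)^{-1}$. By (\ref{linear}), it produces a measurement with the spectral density $\Xi_{i,Q}^{-1}$, and the objective in (\ref{Phi}) is
\begin{equation}
\label{Chernoff}
    \sum_i\mu_i\Lambda_i(Q)
    -\frac12\oint\Big(\ln\det\sum_i\mu_i\Xi_{i,Q}-\sum_i\mu_i\ln\det\Xi_{i,Q}\Big).
\end{equation}
The subtracted term is the exponential decay rate of $\int\prod_i\nu_i^{\mu_i}\rd y$, where $\nu_i$ are the densities of these Gaussian measurement processes on $[0,t)$. This is their Chernoff exponent with weights $\mu$; compare \cite{Chernoff}. By the strict concavity of $\ln\det$, it is positive unless the spectra with $\mu_i>0$ coincide.

\section{A lower bound for nonlinear controllers}
\label{sec:lower}

The first lemma is the dynamic programming argument of risk-sensitive control \cite{Jacobson,Whittle}.

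\begin{lemma}
\label{lem:DP}
Let $q$ be a quadratic form in $(y_k,u_k)_{0\le k<t}$ which is strictly convex in $u$. If the integral $\int e^{q(y,U(y))/2}\rd y$ is finite for some causal map $U$, then it is minimized by a linear causal map.
\end{lemma}

\begin{proof}
Minimize $q$ over $u_{t-1}$. The minimizer is linear in the other variables. If the resulting form is not strictly concave in $y_{t-1}$, then the integral over $y_{t-1}$ diverges for all values of the remaining variables, which is excluded. Hence this integral is a constant multiple of $e^{q'/2}$, where $q':=\max_{y_{t-1}}\min_{u_{t-1}}q$. The form $q'$ is strictly convex in $u_{0:t-2}$, as is seen by putting $y=0$. The lemma follows by induction.
\end{proof}

The next inequality will be used both for the lower bound and for the construction of controllers.

\begin{lemma}
\label{lem:compress}
Let $q$ and $\tilde q$ be Hermitian forms with bounded operators $\Omega$ and $\tilde\Omega$, and let $\tilde q(0,\cdot)\ge0$. Let $\cR$ be an isometry which acts separately on the two arguments, and put $\cE:=\tilde\Omega\cR-\cR\Omega$. Then, for all $y$ and $v$, with $u:=\cR^*v$,
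\begin{equation}
\label{compress}
    q(y,u)\le\tilde q(\cR y,v)+\big|\big\langle\cE(y,u),\,(\cR y,2v-\cR u)\big\rangle\big|.
\end{equation}
\end{lemma}

\begin{proof}
Let $x:=(y,u)$ and $r:=v-\cR u$, so that $\cR^*r=0$ and $(\cR y,v)=\cR x+(0,r)$. Expansion of the form gives
$$
    \tilde q(\cR y,v)=q(x)+{\rm Re}\,\langle\cE x,\cR x+(0,2r)\rangle+\tilde q(0,r),
$$
and the last term is nonnegative.
\end{proof}

For a Gaussian density $\nu$ on $\mR^{pt}$ and a causal map $U$, define
\begin{equation}
\label{ell}
    \ell_i(\nu,U):=\int\nu(y)\ln\frac{P_i(y,U(y))}{\nu(y)}\,\rd y
    \ \le\ \ln\bE_*e^{L_{i,t}}.
\end{equation}
The inequality follows from (\ref{intP}) and Jensen's inequality. By (\ref{signs}), $\ell_i=+\infty$ unless $U$ is square integrable under $\nu$.

\begin{theorem}
\label{th:lower}
Under (\ref{common}), for every finitely supported probability vector $\mu$ there are matrices $\cQ_t$ such that the centered Gaussian densities $\nu_t(y)\propto\prod_iP_i(y,\cQ_ty)^{\mu_i}$ satisfy
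\begin{equation}
\label{saddle}
    \liminf_{t\to\infty}\frac1t\inf_U\sum_i\mu_i\ell_i(\nu_t,U)\ge\Phi(\mu).
\end{equation}
Consequently, every controller, even one which depends on the horizon, satisfies
\begin{equation}
\label{lower}
    \liminf_{t\to\infty}\frac1t\sum_i\mu_i\ln\bE_*e^{L_{i,t}}\ge\Phi(\mu).
\end{equation}
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:DP} to $q:=\sum_i\mu_iq_i^t$. The integral is finite for $U=0$, so there is a block lower triangular minimizer $\cQ_t$. Write $q(y,\cQ_ty)=-y^\rT A_ty$. Then $A_t\succ0$ and $\nu_t=\cN(0,A_t^{-1})$. By (\ref{signs}) and the boundedness of $\Omega_i^t$, the inequality $q(y,\cQ_ty)\le0$ implies that $\sup_t\|\cQ_t\|<\infty$.

Let $Y$ have the law $\nu_t$, and let $g:=\partial_uq(Y,\cQ_tY)$. Differentiation of the integral along linear causal perturbations of $\cQ_t$ shows that $g_k$ is uncorrelated with $Y_0,\ldots,Y_k$. These vectors are jointly Gaussian and centered. Hence $g$ is orthogonal to every square integrable causal function of $Y$. By convexity, the mean of $q(Y,U(Y))$ is at least that of $q(Y,\cQ_tY)$ for every causal $U$. In view of (\ref{P}),
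\begin{equation}
\label{finite}
    \inf_U\sum_i\mu_i\ell_i(\nu_t,U)=t\sum_i\mu_i\lambda_i-\frac12\ln\det A_t+o(t).
\end{equation}

The function $Q_t(\omega):=e_\omega^*\cQ_te_\omega$ is the frequency response of a filter with a finite impulse response. Apply Lemma~\ref{lem:compress} to the forms $\sum_i\mu_iq_i^\omega$ and $\sum_i\mu_iq_i^t$, with $\cR=e_\omega$ and $v=\cQ_te_\omega y$. Since $\|\cE\|\to0$ uniformly in $\omega$, we obtain
$$
    e_\omega^*A_te_\omega\preccurlyeq\Xi_{\mu,Q_t}(\omega)+\eps_tI,
    \qquad \eps_t\to0.
$$
Fix $0<\delta<1$. By concavity and the uniform positivity of $\Xi_{\mu,0}$, for all large $t$,
$$
    \Xi_{\mu,(1-\delta)Q_t}
    \succcurlyeq(1-\delta)\Xi_{\mu,Q_t}+\delta\Xi_{\mu,0}
    \succcurlyeq(1-\delta)e_\omega^*A_te_\omega\succ0.
$$
Thus $(1-\delta)Q_t$ is feasible in (\ref{Phi}), and (\ref{Fischer}) gives
$$
    \Phi(\mu)\le\sum_i\mu_i\lambda_i-\frac1{2t}\ln\det A_t-\frac p2\ln(1-\delta).
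$$
Combining this with (\ref{finite}) and letting $\delta\to0$ proves (\ref{saddle}). Then (\ref{lower}) follows from (\ref{ell}).
\end{proof}

\section{Decoupling of time blocks}
\label{sec:blocks}

The controller will change its filter from one time block to the next. An abrupt change could increase the gain near the switching time and make $\bE_*e^{L_t}$ infinite. We therefore fade the control in and out. On a block of length $n$, indexed by $0\le k<n$, let $\rho$ denote multiplication by
$$
    \rho(k):=\sin\Big(\frac\pi2\min\Big(1,\frac k{\sqrt n},\frac{n-k}{\sqrt n}\Big)\Big).
$$
The control on the block will be $\rho v$ for an auxiliary signal $v$. Let $\kappa_i$ be the constant in (\ref{signs}), and let $c_i:=1+4\sum_{k\in\mZ}(1+|k|)^2\|\Omega_{i,k}\|$. For signals $y$ and $v$ on the block, extended by zero, define the \emph{score}
\begin{equation}
\label{g}
    g_i(y,v):=\frac12\Big(q_i^\infty(\rho y,v)-2\kappa_i\big(|y|^2-|\rho y|^2\big)
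    +\frac{c_i}{\sqrt n}\big(|y|^2+|v|^2\big)\Big).
\end{equation}
Unlike the loss, the score is known to the controller at the end of the block. If $c_i\le\kappa_i\sqrt n$, then (\ref{signs}) gives
\begin{equation}
\label{g0}
    g_i(y,0)\le-\kappa_i|y|^2/2.
\end{equation}

\begin{lemma}
\label{lem:decouple}
Let $[s,t)$ be divided into consecutive blocks of lengths $n_1,n_2,\ldots$, with $n_{b+1}-n_b\in\{0,1\}$ and $c_i\le\kappa_i\sqrt{n_1}$. Suppose $|u_k|\le M$ for $0\le k<s$, and $u=\rho v^b$ on the $b$th block. Let $y^b$ be the restriction of $y$ to this block. Then
\begin{equation}
\label{decouple}
    q_i^t(y,u)\le C-\kappa_i|y_{0:s-1}|^2+2\sum_bg_i(y^b,v^b),
\end{equation}
where $C$ depends only on $i$, $s$, $M$ and $n_1$.
\end{lemma}

\begin{proof}
We omit $i$. Extend $u$, and the maximizer $w$ in the definition of $q^t(y,u)$, by zero to $\mZ$. Extend $y$ to $\mZ$ as $Nw$. Then $q^t(y,u)\le q^\infty(y,u)$ by (\ref{q}).

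Let $\rho_b$, $b\ge1$, be the window of the $b$th block, extended by zero, and let $\rho_0:=(1-\sum_{b\ge1}\rho_b^2)^{1/2}$. Then $r(k):=(\rho_b(k))_{b\ge0}$ is a unit vector for each $k\in\mZ$. Let $n(k)$ be the length of the block nearest to $k$. We have $|r(k+1)-r(k)|\le2/\sqrt{n(k)}$ and $n(k)\le(1+|k-l|)n(l)$. Therefore,
\begin{equation}
\label{slow}
    |r(k)-r(l)|\le2(1+|k-l|)^2/\sqrt{n(k)}.
\end{equation}

Apply Lemma~\ref{lem:compress} with $\cR x:=(\rho_bx)_{b\ge0}$, with $\tilde q$ the direct sum of copies of $q^\infty$, and with $v:=(0,v^1,v^2,\ldots)$. Then $u':=\cR^*v$ is the part of $u$ on $[s,t)$. The $(k,l)$ entry of $\cE$ has norm at most $\|\Omega_{k-l}\|\,|r(k)-r(l)|$. Put $\alpha_k^2:=|y_k|^2+|v_k|^2$. At time $k$, the norm of $(y,u')$ is at most $\alpha_k$, and that of $(\cR y,2v-\cR u')$ is at most $2\alpha_k$. By $2\alpha_k\alpha_l\le\alpha_k^2+\alpha_l^2$, symmetry and (\ref{slow}), the last term in (\ref{compress}) is at most
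$$
    2\sum_k\alpha_k^2\sum_l\|\Omega_{k-l}\|\,|r(k)-r(l)|
    \le(c-1)\sum_k\frac{\alpha_k^2}{\sqrt{n(k)}}.
$$

The signal $u-u'$ is bounded and supported in $[0,s)$. Hence $q^\infty(y,u)-q^\infty(y,u')\le C_1+\sum_k\beta_k\alpha_k$, where $C_1$ and the exponentially decaying sequence $\beta_k$ depend only on $i$, $s$ and $M$. Use $\beta_k\alpha_k\le\alpha_k^2/\sqrt{n(k)}+\beta_k^2\sqrt{n(k)}$ and $n(k)\le n_1+|k|$. Together with $q^\infty(\rho_0y,0)\le-2\kappa|\rho_0y|^2$, this gives
$$
    q^\infty(y,u)\le C+\sum_{b\ge1}q^\infty(\rho_by,v^b)-2\kappa|\rho_0y|^2+c\sum_k\frac{\alpha_k^2}{\sqrt{n(k)}}.
$$
Each time $k\notin[s,t)$ contributes at most $-\kappa|y_k|^2$ to the last two terms. The other contributions add up to twice the sum of the scores.
\end{proof}

Given real numbers $\phi_1,\phi_2,\ldots$, normalize the scores on a block of length $n$ by
\begin{equation}
\label{G}
    G_i:=g_i+n\Big(\lambda_i-\phi_i-\frac p2\ln(2\pi)\Big).
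\end{equation}

\begin{lemma}
\label{lem:block}
Suppose $\Phi(\mu)\le\sum_i\mu_i\phi_i$ for all probability vectors $\mu$ on $\{1,\ldots,j\}$. Then, for every sufficiently large $n$, there are $\eta>0$ and a finite list of bounded causal Borel maps $y\mapsto v(y)$ on a block of length $n$ such that, for every such $\mu$, one of these maps satisfies
\begin{equation}
\label{block}
    \int_{\mR^{pn}}\Big(\sum_{i=1}^j\mu_ie^{\eta G_i(y,v(y))}\Big)^{1/\eta}\rd y<e^{n/j}.
\end{equation}
\end{lemma}

\begin{proof}
We first find linear maps which satisfy
\begin{equation}
\label{block0}
    \int\exp\Big(\sum_i\mu_iG_i(y,v(y))\Big)\rd y<e^{n/j}.
\end{equation}
Fix $\mu$. Choose a feasible $Q$ at which the objective in (\ref{Phi}) is less than $\sum_i\mu_i\phi_i+1/j$. By uniform approximation, we may assume that $Q$ has a finite impulse response. Let $v(y)$ be the restriction of $Q\rho y$ to the block. The discarded part has norm $O(n^{-1/2})|y|$, because $\rho=O(n^{-1/2})$ near the end of the block. Hence $\sum_i\mu_ig_i=-y^\rT A_ny/2$, where, in operator norm,
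$$
    A_n=\rho\,\Xi^n\rho+2\sum_i\mu_i\kappa_i(I-\rho^2)+O(n^{-1/2}),
$$
and $\Xi^n$ is the block Toeplitz matrix of $\Xi_{\mu,Q}$. The matrices $A_n$ are uniformly positive definite for large $n$. They have the symbol $\Xi_{\mu,Q}$, since $\rho=1$ at all but $O(\sqrt n)$ times. By Lemma~\ref{lem:symbol}, the logarithm of the integral in (\ref{block0}), divided by $n$, has a limit less than $1/j$.

For fixed $Q$, the matrix $A_n$ is linear in $\mu$, with coefficients bounded in $n$. The same $Q$ therefore works, for all large $n$, in a neighborhood of $\mu$ which does not depend on $n$. By compactness, for all sufficiently large $n$, every $\mu$ admits a linear causal map satisfying (\ref{block0}). Fix such an $n$, for which also (\ref{g0}) holds for $i\le j$.

These maps control only the weighted score, and an individual $e^{G_i}$ need not be integrable. We correct this by switching the control off at a burst. For $R>1$, let $\tau$ be the first $k$ with $|y_k|>R^{k+1}$, and let $\tau:=n$ if there is none. Put $v^R_k:=v_k$ for $k<\tau$, and $v^R_k:=0$ for $k\ge\tau$. The map $v^R$ is causal and bounded. It coincides with $v$ on the bounded set $\{\tau=n\}$. Outside this set,
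$$
    |v^R|\le\|Q\|_\infty\sqrt n\,R^\tau\le\|Q\|_\infty\sqrt n\,|y|/R.
$$
By (\ref{g0}), it follows that $g_i(y,v^R)\le-\kappa_i|y|^2/4$ there, for all $i\le j$ and all large $R$. Thus every $e^{G_i(y,v^R)}$ is integrable. By dominated convergence, (\ref{block0}) holds for $v^R$ if $R$ is large enough.

With $v^R$ fixed, the integrand in (\ref{block}) is bounded by $\max_ie^{G_i}$ and decreases to the integrand in (\ref{block0}) as $\eta\downarrow0$. Hence (\ref{block}) holds for some $\eta>0$, and, by continuity, it holds with the same $v^R$ and $\eta$ in a neighborhood of $\mu$. Take a finite subcover of the simplex and the smallest of the corresponding values of $\eta$.
\end{proof}

\section{Attainable families of specifications}
\label{sec:main}

\begin{theorem}
\label{th:main}
Let a finite or countable family of descriptions satisfy (\ref{common}), and let $\phi_i$ be real numbers. There is a controller $K$ with $\Lambda_i(K)\le\phi_i$ for all $i$ if and only if
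\begin{equation}
\label{criterion}
    \Phi(\mu)\le\sum_i\mu_i\phi_i
\end{equation}
for every finitely supported probability vector $\mu$.
\end{theorem}

\begin{proof}
Necessity follows from (\ref{lower}). For sufficiency, we may assume that $i=1,2,\ldots$, repeating the members of a finite family if necessary.

By Lemma~\ref{lem:block}, there is a nondecreasing sequence $j(n)\to\infty$, defined for $n\ge n_0$, such that the conclusion of the lemma holds with $j=j(n)$ and some $\eta=\eta_n$. We may also require $c_i\le\kappa_i\sqrt n$ for $i\le j(n)$. Divide the time axis into stages $n=n_0,n_0+1,\ldots$, where the stage $n$ consists of $b_n\ge1$ blocks of length $n$, and
\begin{equation}
\label{stages}
    b_n\ge\eta_{n+1}^{-1}\ln j(n+1).
\end{equation}

Within the stage $n$, write $j=j(n)$ and $\eta=\eta_n$. For $i\le j$, the controller stores the sum $S_i$ of the scores $G_i$ over the completed blocks of the stage. At the start of each block it computes
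$$
    \mu_i:=e^{\eta S_i}\Big/\sum_{l=1}^je^{\eta S_l},
$$
selects the first map $v$ in the list which satisfies (\ref{block}) for this $\mu$, and applies the control $\rho v$. This defines a controller $K$, which does not depend on the horizon.

Let $f_b$ be the integrand of (\ref{block}) on the block $b$. The quantity $(\sum_{l\le j}e^{\eta S_l})^{1/\eta}$ equals $j^{1/\eta}$ at the start of the stage, and the block $b$ multiplies it by $f_b$. Hence, for $i\le j$,
\begin{equation}
\label{weights}
    e^{S_i}\le j^{1/\eta}\prod_bf_b,
\end{equation}
where the product is over the completed blocks of the stage.

Fix $i$. Let $s$ be the start of the first stage with $j(n)\ge i$, and let $t>s$ be the end of a block. The control before time $s$ is bounded, so Lemma~\ref{lem:decouple} applies with a constant independent of $t$. Substituting (\ref{P}), (\ref{decouple}), (\ref{G}) and (\ref{weights}) into (\ref{intP}), we obtain
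$$
    \bE_*e^{L_{i,t}}\le e^{t\phi_i+o(t)}\prod_nj(n)^{1/\eta_n}
    \int e^{-\kappa_i|y_{0:s-1}|^2/2}\prod_bf_b\,\rd y.
$$
Here the products are over the stages and blocks which meet $[s,t)$.

By (\ref{stages}), the logarithm of the first product is at most a constant plus the number of blocks before $t$. This is $o(t)$, since the block lengths tend to infinity. Next, integrate over the blocks, starting from the last. By (\ref{block}), a block of length $n$ contributes at most $e^{n/j(n)}$, whatever the earlier measurements are. Since $j(n)\to\infty$, the integral is at most $e^{o(t)}$.

Thus $\ln\bE_*e^{L_{i,t}}\le t\phi_i+o(t)$ at the ends of blocks. The loss is nondecreasing in $t$, and the block containing $t$ has length $O(\sqrt t)$. The bound therefore extends to all $t$.
\end{proof}

The theorem also decides when a linear design can be improved. Any filter satisfying (\ref{common}) can be taken as $Q^\circ$, and $\Psi_i$ are then its worst-case measurement spectra.

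\begin{corollary}
\label{cor:Pareto}
Let the family be finite and let $Q^\circ$ satisfy (\ref{common}). Group the indices into classes with the same function $\Psi_i$. There is a controller $K$ with $\Lambda_i(K)<\Lambda_i(Q^\circ)$ for all $i$ if and only if, for each class separately, some filter improves strictly on $Q^\circ$ for all $i$ in that class.
\end{corollary}

\begin{proof}
Let $Q^\circ=0$, and suppose the improving filters exist. Since $\Lambda_i$ is convex, we may scale them down so that they satisfy (\ref{common}). If $\mu$ is supported in one class, then (\ref{Chernoff}), evaluated at the filter of this class, gives $\Phi(\mu)<\sum_i\mu_i\Lambda_i(0)$. For any other $\mu$, the same strict inequality follows from (\ref{Chernoff}) at $Q=0$, where the Chernoff exponent is positive. By upper semicontinuity, (\ref{criterion}) holds with $\phi_i=\Lambda_i(0)-\eps$ for some $\eps>0$, and Theorem~\ref{th:main} applies.

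Conversely, suppose some class has no improving filter. The vectors of directional derivatives at $0$ of the functions $\Lambda_i$ in this class form a subspace which misses the open negative orthant. Hence some probability vector $\mu$ on the class is orthogonal to this subspace. The Chernoff exponent in (\ref{Chernoff}) is nonnegative and vanishes at $Q=0$, so its derivative vanishes there too. The convex objective in (\ref{Phi}) is therefore stationary at $0$, and $\Phi(\mu)=\sum_i\mu_i\Lambda_i(0)$. By (\ref{lower}), no controller improves on all members of the class.
\end{proof}

\section{The robustness index at several uncertainty levels}
\label{sec:levels}

From now on, $(F,H,N)$ is a single description, with no restriction on $\|F\|_\infty$. For a controller $K$, define the worst-case loss rate at the uncertainty level $a\ge0$, and the \emph{robustness index}, by
$$
    V_K(a):=\limsup_{t\to\infty}\frac1t\sup_{E_t\le at}\bE L_t,
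    \qquad
    Z_K(\gamma):=\inf\{a\ge0:\ V_K(a)\ge\gamma\}.
$$
This is the long-run counterpart of the index in \cite{VP}. We do not divide the loss by its nominal value, which depends on the controller, and we do not require the state distribution to be constant. Let
$$
    \frac1{\theta_*}:=\inf_Q\|F+HQN\|_\infty^2,
    \qquad
    \sigma:=\inf_G\|F-GN\|_\infty,
$$
where $Q$ and $G$ are filters. Thus $\theta_*^{-1/2}$ and $\sigma$ are the optimal $H_\infty$ levels for control and for estimation, and $\sigma^2\le1/\theta_*$. We exclude the degenerate case $\theta_*=\infty$.

Let $\Lambda_\theta(K)$, $P_\theta$ and $\ell_\theta$ refer to the description $(\sqrt\theta F,\sqrt\theta H,N)$. A family of weights $\theta_i$ with $\sup_i\theta_i<\theta_*$ satisfies (\ref{common}), so that the preceding results apply to it. For $0<\theta<\theta_*$, let $\Lambda_*(\theta)$ be the infimum of $\Lambda_\theta(Q)$ over the filters with $\theta\|F+HQN\|_\infty^2<1$. This is the value of $\Phi$ at a point mass. By (\ref{linear}), $\Lambda_*(\theta)/\theta$ is nondecreasing. By (\ref{Gibbs}),
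\begin{equation}
\label{VLambda}
    V_K(a)\le\big(a+\Lambda_\theta(K)\big)/\theta.
\end{equation}

On the horizon $[0,t)$, under the nominal noise and given $Y=y$, the output $\zeta$ is Gaussian with mean $z$ and covariance matrix $S$, where
$$
    z:=\widehat Fy+Hu,\qquad
    \widehat F:=FN^*(NN^*)^{-1},\qquad
    S:=F\Pi F^*,
$$
and $\Pi$ is the orthogonal projection onto the kernel of $N$. Since $F\Pi=(F-GN)\Pi$ for every filter $G$, we have $\|S\|\le\sigma^2$. If $\theta S\prec I$, put $R_\theta:=(I-\theta S)^{-1}$. Gaussian integration gives
\begin{align}
\label{Ptheta}
    P_\theta(y,u)&=P_0(y)(\det R_\theta)^{1/2}\exp\big(\theta|z|^2_{R_\theta}/2\big),\\
\label{elltheta}
    \ell_\theta(\nu,U)&=\frac12\ln\det R_\theta+\frac\theta2\bE_\nu|z|^2_{R_\theta}-\bD(\nu\|P_0),
\end{align}
where $\bE_\nu$ is the expectation over $y$ with density $\nu$. If $\theta S\not\prec I$, then $P_\theta=+\infty$.

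\begin{lemma}
\label{lem:theta}
If a controller has $\bE_*e^{\theta L_t}<\infty$ for infinitely many $t$, then $\theta\le\theta_*$.
\end{lemma}

\begin{proof}
For such $t$, (\ref{Ptheta}) and Lemma~\ref{lem:DP} provide a linear causal map $\cQ_t$ with a finite exponential moment. Thus $T_t:=F+H\cQ_tN$ satisfies $\theta\|T_t\|^2<1$ on $[0,t)$. The inverses of $H$ and $N$ show that $\cQ_t$ is bounded. With $Q_t(\omega):=e_\omega^*\cQ_te_\omega$, we have $e_\omega^*T_te_\omega=(F+HQ_tN)(\omega)+o(1)$ uniformly in $\omega$. Hence $1/\theta_*\le1/\theta$.
\end{proof}

\begin{theorem}
\label{th:levels}
Let $a_1,\ldots,a_j>0$ and $\gamma_1,\ldots,\gamma_j\in\mR$. There is a controller with $V_K(a_i)<\gamma_i$ for all $i$ if and only if there are weights $\theta_i\in(0,\theta_*)$ whose function $\Phi$ satisfies
$$
    \Phi(\mu)<\sum_i\mu_i(\theta_i\gamma_i-a_i)
$$
for all probability vectors $\mu$.
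\end{theorem}

\begin{proof}
If such weights exist, then, by upper semicontinuity, Theorem~\ref{th:main} applies with $\phi_i=\theta_i\gamma_i-a_i-\eps$ for some $\eps>0$. The assertion follows from (\ref{VLambda}).

Conversely, let $K$ be such a controller. The function $V_t(a):=t^{-1}\sup_{E_t\le at}\bE L_t$ is nonnegative, nondecreasing and concave. For large $t$, it has a supergradient $s_{i,t}\in[0,\gamma_i/a_i]$ at $a_i$. Pass to a subsequence along which $s_{i,t}\to s_i$ for all $i$, and put $\theta_i:=1/(s_i+\eps)$ with $\eps>0$. Along this subsequence, for large $t$, (\ref{Gibbs}) gives
$$
    \frac1t\ln\bE_*e^{\theta_iL_t}=\sup_{a\ge0}\big(\theta_iV_t(a)-a\big)
    \le\theta_i\big(V_t(a_i)-s_{i,t}a_i\big).
$$
By Lemma~\ref{lem:theta}, $\theta_i\le\theta_*$. This holds for every $\eps>0$, so the inequality is strict. The upper limit of the right-hand side is at most $\theta_i(V_K(a_i)+\eps a_i)-a_i$, which is less than $\theta_i\gamma_i-a_i$ for small $\eps$. It remains to apply (\ref{lower}).
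\end{proof}

For $j=1$, the theorem gives the familiar minimax value (compare \cite{PJD,UP})
\begin{equation}
\label{V*}
    V_*(a):=\inf_KV_K(a)=\inf_{0<\theta<\theta_*}\frac{a+\Lambda_*(\theta)}\theta,\qquad a>0.
\end{equation}
We define $V_*(0)$ by the last expression. It equals $\inf_Q\frac12\oint\Tr(T^*T)$, with $T=F+HQN$, which is the optimal LQG cost. The best robustness index is $Z_*(\gamma):=\inf\{a\ge0:\ V_*(a)\ge\gamma\}$. In these definitions the controller may change with the level.

\section{One controller for all uncertainty levels}
\label{sec:one}

Theorems~\ref{th:lower} and \ref{th:main} can be used together to prove that a controller exists. It suffices to find, for each $\mu$, a good response to the single measurement law $\nu_t$.

\begin{theorem}
\label{th:half}
For every description with $\theta_*<\infty$ and every $s>0$ with $s\ge\sigma^2$, there is a controller $K$ such that
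\begin{equation}
\label{additive}
    V_K(a)\le V_*(a)+sa\quad\mbox{for all }a\ge0.
\end{equation}
In particular, there is a controller with
\begin{equation}
\label{half}
    V_K(a)\le V_*(2a),\qquad Z_K(\gamma)\ge Z_*(\gamma)/2
    \quad\mbox{for all }a,\gamma\ge0.
\end{equation}
\end{theorem}

\begin{proof}
For $0<\theta<\theta_*$, put $\theta':=\theta/(1+\theta s)$. Fix a horizon and a Gaussian density $\nu$. Let $\bar U$ minimize $\bE_\nu|z|^2$ over the causal maps, and let $\bar z$ be the corresponding conditional mean. This map does not depend on $\theta$. We claim that, for every causal $U$,
\begin{equation}
\label{Bayes}
    \ell_{\theta'}(\nu,\bar U)\le\frac{\theta'}\theta\,\ell_\theta(\nu,U).
\end{equation}
We may assume that $U$ is square integrable. By orthogonality, $\bE_\nu(z^\rT\bar z)=\bE_\nu|\bar z|^2$. The inequality $|z|^2_{R_\theta}\ge2z^\rT\bar z-|\bar z|^2_{I-\theta S}$ then yields
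$$
    \bE_\nu|z|^2_{R_\theta}\ge\bE_\nu|\bar z|^2_{I+\theta S}.
$$
On the other hand, $S\preccurlyeq sI$ implies that
$$
    R_{\theta'}=I+\theta'S(I-\theta'S)^{-1}
    \preccurlyeq I+\frac{\theta'}{1-\theta's}S=I+\theta S.
$$
This compares the middle terms of (\ref{elltheta}) as required. For the first terms, note that $\ln\det R_\theta$ is convex in $\theta$ and vanishes at $0$. For the last terms, use $\bD\ge0$ and $\theta'<\theta$. This proves (\ref{Bayes}).

Let $\theta_i$ enumerate the rational numbers in $(0,\theta_*)$, and consider the family of weights $\theta_i'$. Its supremum is less than $\theta_*$. Apply (\ref{saddle}) to this family. Then use (\ref{Bayes}) and (\ref{ell}), taking as $U$, separately for each $i$, a filter which is nearly optimal for the weight $\theta_i$. This gives
$$
    \Phi(\mu)\le\sum_i\mu_i\frac{\theta_i'}{\theta_i}\Lambda_*(\theta_i).
$$
By Theorem~\ref{th:main} and (\ref{VLambda}), there is a controller such that
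$$
    V_K(a)\le\frac a{\theta_i'}+\frac{\Lambda_*(\theta_i)}{\theta_i}
    =\frac{a+\Lambda_*(\theta_i)}{\theta_i}+sa
$$
for all $i$ and $a$. Since $\Lambda_*(\theta)/\theta$ is nondecreasing, the infimum in (\ref{V*}) can be restricted to rational $\theta$. This proves (\ref{additive}). For (\ref{half}), take $s=1/\theta_*$ and note that $V_*(2a)\ge V_*(a)+a/\theta_*$ by (\ref{V*}).
\end{proof}

For small uncertainty, the excess over $V_*$ can be removed altogether.

\begin{theorem}
\label{th:small}
For every description with $\theta_*<\infty$, there are $a_0>0$ and a controller $K$ such that $V_K(a)\le V_*(a)$ for all $0\le a\le a_0$.
\end{theorem}

\begin{proof}
Under a centered Gaussian law, a cost $\bE_\nu|z|_R^2$ with $R\succ0$ is minimized by a linear causal map, by the orthogonality argument in Theorem~\ref{th:lower}. Let $\cQ_t$ minimize $\bE_*|z|^2$, let $m_t$ be the minimum, and put $\beta:=\liminf m_t/t$.

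Suppose $\beta=0$. Since $NN^*$ is uniformly positive definite and $\oint e_\omega e_\omega^*=I/t$, the function $(\widehat F+H\cQ_t)e_\omega$ tends to zero in $L^2(\rd\omega)$ along a subsequence. Then $\cQ_te_\omega$ is bounded in $L^2$, and multiplication by $e_\omega^*$ shows that $\widehat F(\omega)+H(\omega)Q_t(\omega)\to0$ in $L^2$, where $Q_t:=e_\omega^*\cQ_te_\omega$. Let $H^+$ be a left inverse of $H$. The rational function $\bar Q:=-H^+\widehat F$ is an $L^2$ limit of filters, so it is a filter, and $\widehat F+H\bar Q=0$. At each frequency, any closed loop $T=F+HQN$ satisfies
$$
    TT^*=F\Pi F^*+(\widehat F+HQ)NN^*(\widehat F+HQ)^*.
$$
By (\ref{linear}), $\bar Q$ is optimal for every weight $\theta$, and the assertion holds for all $a$.

Now suppose $\beta>0$. Put $\alpha:=\beta/(4p)$, and choose $\theta_0>0$ such that
$$
    \theta_0\le\theta_*/2,\qquad \alpha\theta_0\le1/2,\qquad 48\theta_0\sigma^4\le\alpha.
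$$
Let $\theta_i$ enumerate the rational numbers in $(0,\theta_0)$. We will verify (\ref{criterion}) with $\phi_i=\Lambda_*(\theta_i)$.

Fix $\mu$, and let $\bar\theta$ and $d$ be the mean and variance of $\theta_i$ under $\mu$. Let $\nu=\nu_t$ be given by Theorem~\ref{th:lower}. Let $\bar U$ minimize $\bE_\nu|z|^2_{R_{\bar\theta}}$, with conditional mean $\bar z$, and put $M:=\bE_\nu|\bar z|^2$. By (\ref{Ptheta}), the covariance matrix of $\nu$ is at least that of $P_0$. Since $\bar z$ is linear in $y$, we have $M\ge m_t\ge\beta t/2$ for large $t$.

The function $J(\theta):=\theta\bE_\nu|\bar z|^2_{R_\theta}/2$ satisfies $J'\ge M/2$. For $\theta\le\theta_0$, we have $I\preccurlyeq R_\theta\preccurlyeq2I$ and $\|R_\theta-R_{\bar\theta}\|\le4\sigma^2|\theta-\bar\theta|$. For any square integrable causal $U$, the orthogonality of $R_{\bar\theta}\bar z$ and $z-\bar z$ gives
\begin{align}
\nonumber
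    \frac\theta2\bE_\nu|z|^2_{R_\theta}
    &\ge J(\theta)+\frac\theta2\bE_\nu\big(2\bar z^\rT(R_\theta-R_{\bar\theta})(z-\bar z)+|z-\bar z|^2\big)\\
\label{mismatch}
    &\ge J(\theta)-8\theta_0\sigma^4(\theta-\bar\theta)^2M.
\end{align}

Put $r_i:=1+\alpha(\theta_i-\bar\theta)\in[1/2,3/2]$, and let $\nu^i$ be obtained from $\nu$ by multiplying the covariance matrix by $r_i$. By rescaling $y$ and $U$, the bound (\ref{mismatch}) holds under $\nu^i$ with its right-hand side multiplied by $r_i$. Since $\sum_i\mu_ir_i=1$ and $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$,
$$
    \sum_i\mu_i\bD(\nu^i\|P_0)-\bD(\nu\|P_0)=-\frac{pt}2\sum_i\mu_i\ln r_i\le\frac{pt}2\alpha^2d.
$$
Also, $\sum_i\mu_i(r_i-1)J(\theta_i)\ge\alpha dM/2$, because $J'\ge M/2$. Hence, for arbitrary causal maps $U_i$,
$$
    \sum_i\mu_i\big(\ell_{\theta_i}(\nu^i,U_i)-\ell_{\theta_i}(\nu,\bar U)\big)
    \ge d\Big(\frac{\alpha M}2-12\theta_0\sigma^4M-\frac{pt\alpha^2}2\Big)\ge0.
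$$
The last inequality holds because each subtracted term is at most $\alpha M/4$. Taking nearly optimal filters as $U_i$, we obtain (\ref{criterion}) from (\ref{saddle}) and (\ref{ell}).

Theorem~\ref{th:main} now gives a controller with $V_K(a)\le\inf_{\theta<\theta_0}(a+\Lambda_*(\theta))/\theta$. It remains to show that the weights $\theta\ge\theta_0$ play no role in (\ref{V*}) for small $a$. We have $V_*(0)\ge\beta/2>0$. From (\ref{linear}) and $-\ln(1-x)\ge x+x^2/2$, it follows that
$$
    \Lambda_*(\theta)/\theta\ge V_*(0)+\theta V_*(0)^2/m,
$$
where $m$ is the noise dimension. Since $V_*(a)\to V_*(0)$ as $a\downarrow0$, the assertion follows.
\end{proof}

\section{Illustrative examples}
\label{sec:examples}

The first example shows that Theorem~\ref{th:small} does not extend to all levels, so that the factor in (\ref{half}) cannot be replaced by one. Let
$$
    Y_k=W_k^1,\qquad \zeta_k=(W_k^1+W_k^2+U_k,\ U_k),
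$$
with scalar $W_k^1$, $W_k^2$ and $U_k$. The nominal expected loss at time $k$ is $3/4+\bE_*(U_k+Y_k/2)^2$. Thus $V_*(0)=3/4$, and a controller with $V_K(0)\le V_*(0)$ must have $U=-Y/2$ up to a signal of vanishing mean power.

Let the noise player keep $W^1$ nominal and use $W_k^2=\sqrt{2a}\,W_k^1+\xi_k$, where $\xi$ is an independent standard white noise. The supply rate is $a$, and the law of $(Y,U)$ is unchanged. Therefore,
$$
    V_K(a)\ge\frac12\Big(\Big(\sqrt{2a}+\frac12\Big)^2+1+\frac14\Big)=a+\sqrt{a/2}+\frac34.
$$
On the other hand, the controller $U=-Y$ gives $\zeta=(W^2,-W^1)$ and $\Lambda_\theta=-\ln(1-\theta)$. With $\theta=a/(1+a)$ in (\ref{V*}), we find that
$$
    V_*(a)\le(1+1/a)\big(a+\ln(1+a)\big).
$$
At $a=50$, these bounds give $V_K\ge55.75$ and $V_*<55.02$. Moreover, every nominally optimal controller, linear or not, has $V_K(a)-V_*(a)\to\infty$ as $a\to\infty$.

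The second example shows that Theorem~\ref{th:half} has no analogue for linear controllers. Let $\mathsf d$ be the unit delay, let $h:=\sum_{j=1}^n1/j$, and consider scalar signals $W$ and $U$ with
$$
    Y=W,\qquad \zeta=(fW+\mathsf d^nU,\ U/h),\qquad f:=\sum_{j=1}^n\mathsf d^{n-j}/j.
$$
For $Q:=-\sum_{j=1}^n\mathsf d^j/j$, the classical bound $|\sum_{j=1}^n\sin(j\omega)/j|\le2$ shows that the closed loop has $\|T\|_\infty^2\le17$. Taking $\theta=1/34$ in (\ref{V*}) gives $V_*(a)\le34a+12$, so that $Z_*(\gamma)\ge(\gamma-12)/34$.

Suppose a linear, possibly time-varying, controller satisfies $Z_K(\gamma)\ge cZ_*(\gamma)$ for all $\gamma$, with $c>0$. Since $Z_*(\gamma)>0$ for $\gamma>V_*(0)$, this forces $V_K(0)\le V_*(0)$. Under the nominal noise, $(fW)_k$ is independent of $U_{k-n}$. Hence the LQG optimum is $U=0$, and $\bE_*\sum_{k<t}U_k^2=o(t)$. By linearity, this estimate remains true under a centered stationary Gaussian noise with any continuous spectral density $r\ge1$. Such a noise has a supply rate of at most $\frac12\oint(r-1)$ and produces the loss rate $\frac12\oint|f|^2r$. Concentrating $r-1$ near $\omega=0$, where $|f|=h$, gives $V_K(a)\ge h^2a$. Thus $Z_K(\gamma)\le\gamma/h^2$, and letting $\gamma\to\infty$ yields
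$$
    c\le34/h^2\le34/\ln^2(n+1).
$$
This bound tends to zero as the order of the plant grows, while the controller of Theorem~\ref{th:half} achieves $c=1/2$ for every $n$.

\end{document}
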